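# A Short Proof of the Limit Theorem for the Stochastic Complexity of Unrealizable Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stochastic complexity of a labelled sample is considered when the rule producing the labels need not belong to the hypothesis space. Meir and Merhav showed that, for spaces of finite VC dimension, the high-temperature upper bound on this quantity is asymptotically tight. We give a short, self-contained proof which does not use uniform convergence of empirical errors. The VC dimension enters through a single inclusion–exclusion argument, and the rest is Jensen's inequality and the law of large numbers for finitely many hypotheses. The proof holds for every prior, requires no parametrization, and also yields almost sure convergence.

**Keywords:** stochastic complexity, unrealizable rules, VC dimension, annealed bound

## 1. Introduction

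The subject of this paper is the length of the code that a Bayesian mixture of classifiers assigns to the labels of a random sample. Two bounds on its mean are familiar from statistical physics (Seung, et al., 1992): the *high-temperature* upper bound and the *annealed* lower bound. When the target rule is unrealizable they have different limits. The main theorem of Meir & Merhav (1995, Theorem 1) states that the upper bound has the correct limit whenever the VC dimension is finite.

The original proof uses Hölder's inequality, an extension of Laplace's method, and the uniform convergence theorem of Vapnik & Chervonenkis (1971). The first two are easily replaced by Jensen's inequality and a prior mass estimate of the kind used by Schwartz (1965). The difficulty lies in the third, which is quoted. Even in its streamlined form (Devroye & Lugosi, 2001), the proof of that theorem needs a second sample, symmetrization by random signs, a sub-Gaussian maximal inequality and the Sauer–Shelah lemma. The proofs of Adams & Nobel (2010) and Kwapień (2012) avoid these tools, at the price of an iterated construction with partitions and weak limits.

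Our purpose is to remove uniform convergence from the argument. Two observations suffice. First, the annealed bound loses almost nothing if it is applied only to the *disagreements* between a hypothesis and a nearby member of a finite net. Second, a finite net exists, because an infinite family of hypotheses at mutual distance at least $\delta$ shatters $k$ random points with probability at least $\delta^k$.

Both observations have antecedents. Covering arguments are standard in the study of misspecified posteriors (Kleijn & van der Vaart, 2006). The closest to ours is Remark 3 of Ramamoorthi, et al. (2015), where the likelihood at the center of a small neighborhood is factored out and the remaining ratio is averaged. We use the same device, with a logarithm in place of their fractional moments. The existence of finite nets for VC classes is due to Dudley (1978). Proofs through weak compactness and the dual VC dimension were given by Lovász & Szegedy (2010) and Kwapień (2012, Remark 1), and a new quantitative proof by Hanneke & Shaeiri (2026). Our argument borrows the splitting step from the usual inductive proof of the Sauer–Shelah lemma, a step which Mendelson & Vershynin (2003) applied to separated families. It measures a family by its probability of shattering a random tuple, as in Hanneke (2012). We have not seen the bound $\delta^k$, or its proof below, elsewhere.

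Section 2 fixes the setting. Section 3 gives an upper and a lower bound, and section 4 shows that they meet when the VC dimension is finite, which completes the proof. Almost sure convergence is treated in section 5, and section 6 compares the argument with the usual one. The appendices contain complements and are not needed for the theorems.

## 2. Definitions and Setting

Let $x_1,x_2,\dots$ be drawn independently from a probability space $(X,D)$ and labelled $y_i=f(x_i)$, where $f:X\to\{\pm1\}$ is any measurable function. The hypothesis space $\mathcal H$ consists of functions $h:X\to\{\pm1\}$, possibly listed with repetitions, and carries a prior probability $P$. So that the integrals below are defined, $h(x)$ is taken to be jointly measurable in $(h,x)$. Expectation over the sample is denoted by $E$. Put

$$\rho(g,h)=D\{x:g(x)\ne h(x)\},\qquad \bar\lambda(h)=\rho(f,h),\qquad \Lambda_n(h)=\#\{i\le n:h(x_i)\neq y_i\}.$$

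Fix an inverse temperature $0<\beta<\infty$ and let $z_\beta=1+e^{-\beta}$. The mixture gives the labels the probability $P_{\mathcal H}(y_1^n\mid x_1^n)=z_\beta^{-n}\int e^{-\beta\Lambda_n}\,dP$, whose negative logarithm is the *stochastic complexity*. Define

$$F_n=-\frac1n\log\int e^{-\beta\Lambda_n}\,dP,\qquad \bar F_n=-\frac1n\log\int e^{-\beta n\bar\lambda}\,dP. \tag{1}$$

The stochastic complexity per example is $F_n+\log z_\beta$, and the high-temperature bound is the inequality $EF_n\le\bar F_n$.

The limit will be expressed through the essential infimum of the expected error,

$$\lambda^*=\inf\{t:P(\bar\lambda\le t)>0\}.$$

This equals $\inf_h\bar\lambda(h)$ exactly when the prior does not exclude the nearly optimal hypotheses, that is, when

$$P\big(\bar\lambda\le\inf_h\bar\lambda(h)+\epsilon\big)>0\qquad\text{for all }\epsilon>0. \tag{2}$$

Condition (2) is implicit in Meir & Merhav (1995), whose Laplace formula presupposes a continuous expected error and a continuous prior density that is positive at a minimizer. We shall not assume it.

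## 3. Bounds on the Stochastic Complexity

We begin with the upper bound and its limit. This part is standard, and holds for any hypothesis space.

LEMMA 1. *We have $EF_n\le\bar F_n$ for every $n$, and $\bar F_n\to\beta\lambda^*$.*

PROOF. Let $Q$ be the probability measure proportional to $e^{-\beta n\bar\lambda}\,dP$. By Jensen's inequality,

$$F_n-\bar F_n=-\frac1n\log\int e^{-\beta(\Lambda_n-n\bar\lambda)}\,dQ\le\frac\beta n\int(\Lambda_n-n\bar\lambda)\,dQ,$$

and the right-hand side has mean zero. Next, $\bar\lambda\ge\lambda^*$ holds $P$-almost everywhere, while $A_\epsilon=\{\bar\lambda\le\lambda^*+\epsilon\}$ has positive prior mass for each $\epsilon>0$. Hence

$$\beta\lambda^*\le\bar F_n\le\beta(\lambda^*+\epsilon)-\frac1n\log P(A_\epsilon).$$

Let $n\to\infty$ and then $\epsilon\to0$. $\square$

For the lower bound, call $G\subset\mathcal H$ a *$\delta$-net* if every $h\in\mathcal H$ satisfies $\rho(g,h)\le\delta$ for some $g\in G$. A hypothesis may look very different from its neighbor in $G$ on a particular sample. However, we only need to control this difference after integration over the prior.

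LEMMA 2. *If $G$ is a finite $\delta$-net and $c=e^\beta-1$, then*

$$EF_n\ge\beta\,E\min_{g\in G}\frac{\Lambda_n(g)}n-c\delta. \tag{3}$$

PROOF. Order $G$, and let $g_h$ be its first member within distance $\delta$ of $h$. This choice is measurable in $h$, since each $\rho(g,\cdot)$ is. Let $\Delta_n(h)$ count the indices $i\le n$ with $h(x_i)\ne g_h(x_i)$. Since $\Lambda_n(h)\ge\Lambda_n(g_h)-\Delta_n(h)$,

$$F_n\ge\beta\min_{g\in G}\frac{\Lambda_n(g)}n-\frac1n\log W_n,\qquad\text{where } W_n=\int e^{\beta\Delta_n}\,dP. \tag{4}$$

For fixed $h$ the variable $\Delta_n(h)$ is binomial with success probability at most $\delta$. By Fubini's theorem,

$$EW_n\le(1+c\delta)^n\le e^{c\delta n}. \tag{5}$$

Jensen's inequality gives $E\log W_n\le c\delta n$, and (3) follows. $\square$

## 4. Hypothesis Spaces of Finite VC Dimension

It remains to find a finite net. A family $V$ of functions *shatters* a tuple in $X^k$ if it realizes all $2^k$ sign patterns on it, and its VC dimension is the supremum of the lengths of the tuples it shatters. Let $S_k(V)\subset X^k$ be the set of shattered $k$-tuples. For countable $V$ this set is measurable, and we write $s_k(V)=D^k(S_k(V))$. A nonempty family shatters the empty tuple, so that $s_0(V)=1$.

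LEMMA 3. *Let $V\subset\mathcal H$ be countably infinite, with $\rho(g,h)\ge\delta>0$ for all distinct $g,h\in V$. Then $s_k(V)\ge\delta^k$ for every $k\ge0$.*

PROOF. The case $k=0$ is clear. Suppose that the claim holds for $k$ and all such families. Then

$$a=\inf\{s_k(U):U\subset V\text{ infinite}\}\ge\delta^k.$$

Given $0<\eta<a$, choose an infinite $U=\{h_1,h_2,\dots\}\subset V$ with $s_k(U)\le a+\eta$. The set

$$B=\bigcap_{m\ge1}\bigcup_{j\ge m}\{x:h_j(x)\ne h_{j+1}(x)\}$$

is a decreasing intersection of sets of measure at least $\delta$, so $D(B)\ge\delta$.

For $x\in B$, both families $U^\pm=\{h\in U:h(x)=\pm1\}$ are infinite. Thus $S_k(U^+)$ and $S_k(U^-)$ each have measure at least $a$. Both lie in $S_k(U)$, so their intersection has measure at least $2a-(a+\eta)=a-\eta$. Appending $x$ to any tuple in this intersection gives a tuple shattered by $V$. Integrating over $x\in B$, we obtain $s_{k+1}(V)\ge\delta(a-\eta)$. Now let $\eta\to0$. $\square$

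The three lemmas combine to give the theorem.

THEOREM 1. *Let $\mathcal H$ have finite VC dimension. For every target $f$, distribution $D$ and prior $P$, both sides of the bound $EF_n\le\bar F_n$ converge to $\beta\lambda^*$. In particular,*

$$\lim_{n\to\infty}E\Big[-\frac1n\log P_{\mathcal H}(y_1^n\mid x_1^n)\Big]=\beta\lambda^*+\log z_\beta. \tag{6}$$

PROOF. After deleting a $P$-null set, we may assume that $\bar\lambda\ge\lambda^*$ throughout $\mathcal H$. Fix $\delta>0$, and select hypotheses one at a time, each at distance at least $\delta$ from those already selected, for as long as possible. The process stops, since otherwise Lemma 3 would give shattered tuples of every length. The selected hypotheses therefore form a finite $\delta$-net $G$.

Apply the law of large numbers to each member of $G$. By bounded convergence and Lemma 2,

$$\liminf_{n\to\infty} EF_n\ge\beta\min_{g\in G}\bar\lambda(g)-c\delta\ge\beta\lambda^*-c\delta.$$

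Since $\delta$ is arbitrary, Lemma 1 completes the proof. $\square$

Under condition (2), Eq. (6) is Eq. (23) of Meir & Merhav (1995). The theorem also shows that (2) is necessary for their form of the limit.

## 5. On the Almost Sure Limit

The same estimates apply to individual samples. They give Theorem 6 of Meir & Merhav (1995) without the assumption of a finite-dimensional parametrization.

THEOREM 2. *Under the assumptions of Theorem 1, $F_n\to\beta\lambda^*$ almost surely.*

PROOF. Take $G$ as in the preceding proof. By (5) and Markov's inequality, the event $W_n>n^2e^{c\delta n}$ has probability at most $n^{-2}$, so almost surely it occurs only finitely often. Then (4) and the strong law of large numbers give $\liminf F_n\ge\beta\lambda^*-c\delta$ almost surely.

In the other direction, restrict the integral defining $F_n$ to $A_\epsilon$ and apply Jensen's inequality:

$$F_n\le-\frac1n\log P(A_\epsilon)+\frac\beta n\sum_{i=1}^n\ell(x_i),\qquad \ell(x)=P\big(h(x)\ne f(x)\mid h\in A_\epsilon\big).$$

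The variables $\ell(x_i)$ are i.i.d. and bounded, with mean at most $\lambda^*+\epsilon$. Hence $\limsup F_n\le\beta(\lambda^*+\epsilon)$ almost surely. Let $\delta$ and $\epsilon$ tend to zero along a sequence. $\square$

## 6. Discussion

The usual lower bound replaces the integral in $F_n$ by the maximum of its integrand. One must then control the smallest empirical error in all of $\mathcal H$, and this is what calls for uniform convergence. By keeping the integral, we can average over the sample one hypothesis at a time, as in (5). No second sample, symmetrization, concentration inequality or count of dichotomies is needed. Apart from elementary integration theory, the proof of Theorem 1 quotes only Jensen's inequality and the law of large numbers.

The argument is not a proof of uniform convergence in another form. It uses the VC dimension only to exclude infinite $\delta$-separated families, so both theorems hold for every space that is totally bounded under $\rho$. Appendix A gives such a space for which uniform convergence fails, and shows that some restriction on $\mathcal H$ is necessary.

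Like the original statement, Theorem 1 asserts no rate of convergence, and Lemma 3 does not supply one, since it does not bound the size of the net. The rate for realizable rules is a separate and easier matter, recalled in Appendix B. We make no claim about the thermodynamic limit, in which the VC dimension grows with $n$.

## Appendix A

In both examples the target is $f\equiv1$.

First let $D$ be uniform on $[0,1)$. For $m\ge2$, divide $[0,1)$ into $m^2$ equal intervals, and let $\mathcal H_m$ consist of the functions equal to $+1$ on exactly $m$ of them and to $-1$ on the rest. Let $\mathcal H=\bigcup_m\mathcal H_m$, with a prior giving every member positive mass. Each $\mathcal H_m$ is finite, and $\bigcup_{m\ge M}\mathcal H_m$ has diameter at most $2/M$, so $\mathcal H$ is totally bounded. Since $\bar\lambda=1-1/m$ on $\mathcal H_m$, our proofs give $F_n\to\beta/2$, in mean and almost surely. Yet every sample of size $n\ge2$ is fitted without error by a member of $\mathcal H_n$. The lower bound through the smallest empirical error is therefore zero.

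The second example is modelled on the construction of Grünwald & Langford (2007). Let $x$ be an infinite sequence of independent fair signs, let $h_j(x)$ be its $j$th coordinate, and put $P(h_j)=1/(j(j+1))$ for $j\ge1$. Then $\lambda^*=1/2$. The first index $J$ with $\Lambda_n(h_J)=0$ is geometric with mean $2^n$, and $\int e^{-\beta\Lambda_n}dP\ge1/(2J^2)$. Jensen's inequality gives $nEF_n\le(2n+1)\log2$. Thus (6) fails for this space when $\beta>4\log2$.

## Appendix B

We recall how the two classical bounds give the rate in the realizable case. The argument is that of Meir & Merhav (1995, Theorem 2), with a volume estimate in place of Laplace's method. Suppose that, for positive constants $c_1,c_2,\kappa$,

$$c_1t^\kappa\le P(\bar\lambda\le t)\le c_2t^\kappa\qquad(0<t\le1).$$

For a parameter $w\in\mathbb R^k$ this holds with $\kappa=k/s$ if $\bar\lambda(w)$ is comparable to $\|w-w^*\|^s$ near $w^*$ and bounded away from zero elsewhere, and the prior density is continuous and positive at $w^*$.

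Put $I(u)=\int e^{-u\bar\lambda}dP$ and $b=1-e^{-\beta}$. Since $Ee^{-\beta\Lambda_n(h)}=(1-b\bar\lambda(h))^n\le e^{-bn\bar\lambda(h)}$, Jensen's inequality and Lemma 1 give

$$-\log I(bn)\le nEF_n\le-\log I(\beta n).$$

The assumed upper bound on $P(\bar\lambda\le t)$ extends to all $t>0$, because $c_2\ge1$. For $u\ge1$ we therefore have

$$e^{-1}c_1u^{-\kappa}\le I(u)=\int_0^\infty e^{-t}P(\bar\lambda\le t/u)\,dt\le c_2\Gamma(\kappa+1)u^{-\kappa}.$$

It follows that $EF_n=\kappa(\log n)/n+O(1/n)$.
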